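# Learning Deep Networks from Linearly Decodable Hidden Units by Moment Matching, Rounding, and Re-noising

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each training example comes with a vector from which the hidden units of the target network can be read by unknown linear probes. The vector may also contain arbitrary information that cannot be predicted from the input, and it is unavailable at test time. We prove that this supervision suffices for distribution-free learning in polynomial time, at any depth. The networks may have unknown, discontinuous, piecewise polynomial activations, multiplicative gates, and top-$k$ selection of unbounded fan-in. They include threshold circuits, oblique decision trees and hard-attention transformers. For threshold and quantized networks with polynomially bounded integer weights, the probes may have adversarial errors of inverse polynomial size, with an exponent that does not depend on the depth. The algorithm never finds the probes. It fits low-degree moments, which forces correct predictions along the probes of the next block of the network.

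## 1 Introduction

Which kinds of supervision make a deep computation learnable? Labels alone do not, under standard assumptions. A labelled list of all intermediate values does, since each unit can then be fitted separately. Distillation lies between these cases. The linear representation hypothesis (Park et al., 2024) asserts that a trained model stores intermediate quantities along directions of its activation space. A student sees the activations. It does not know which directions matter, what order they are computed in, or what else the activations contain. We ask whether the existence of such directions already makes the computation efficiently learnable.

### Literature overview

With labels alone, intersections of $\omega(1)$ halfspaces are hard to learn if local pseudorandom generators exist (Daniely and Vardi, 2021). Hardness persists for depth-three ReLU networks with Gaussian inputs and nondegenerate weights (Daniely et al., 2023). Recent fully polynomial algorithms treat one hidden layer with positive output weights and Gaussian inputs (Diakonikolas et al., 2026; Zheng, 2026). At the other extreme, Rivest and Sloan (1994) and Joshi et al. (2025) learn deep computations whose intermediate values are given explicitly.

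Less is known when the intermediate values are mixed by an unknown matrix. Ge et al. (2019) and Bakshi et al. (2019) recover one hidden layer of rectified units from outputs of full column rank, for symmetric or Gaussian inputs. For arbitrary inputs, the algorithm of Bakshi et al. takes time exponential in the width. In both models the outputs contain only the hidden units and noise.

Boix-Adserà (2024) allows arbitrary further content. He distills a decision tree whose path indicators are linear in a network's representation. For general distributions his running time is exponential in the depth of the tree. These works leave open the case of general circuits, and in particular of gates with unknown weights and large fan-in, which cannot be enumerated.

We use several known tools:

- moment relaxations (Lasserre, 2001) and regression through a Euclidean projection (Blondel, 2019); Farina and Perdomo (2026) also construct forecasts that pass moment tests;
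- the representation of discontinuous functions as minimizers of polynomials (Henrion et al., 2023);
- extraction of linearly mixed variables one root at a time, each up to mixing with earlier ones, as in Chen et al. (2025);
- lattice reduction for noiseless learning, as in Song et al. (2021);
- adding the same noise in training and testing to control compounding errors, as in Block et al. (2023).

### Our contributions

- We give a polynomial-time, distribution-free learner for branching networks of any depth whose units are linearly decodable (Theorem 2.4). The rest of the representation is arbitrary. Margins and condition numbers enter only through their logarithms.
- For discrete networks we allow real-valued representations and inexact probes (Theorem 2.5). The errors do not compound with depth.
- We show that decodability cannot be waived for $\omega(1)$ units, or weakened to decodability by linear classifiers (Proposition 4.1).

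Our learners output predictors. They do not recover weights or trees, as the mixed-output and distillation algorithms above do.

**Notation.** Norms of vectors are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. Two integers $K,r\ge1$ are fixed throughout. All constants, including those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on them.

## 2 Problem Setup and Learnability Analysis

The input is $x\in\mathbb Z^d$, with one coordinate equal to $1$. Fixed-point inputs take this form after scaling.

**Definition 2.1.** A *branching network* is a sequence of blocks. Each block reads the vector $g$ formed by $x$ and the outputs of all earlier blocks. There are two kinds.

- A *switch* has polynomials $p,q_1,\dots,q_K$ of degree at most $r$ and breakpoints $\beta_1<\dots<\beta_{K-1}$. It outputs $q_j(g)$ when $\beta_{j-1}<p(g)<\beta_j$, where $\beta_0=-\infty$ and $\beta_K=\infty$. Fewer than $K$ branches are allowed.
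- A *selector* has polynomials $p_1,\dots,p_M$ of degree at most $r$ and an integer $1\le k<M$. It outputs the indicator vector of the $k$ largest scores $p_j(g)$. The number $M$ is unrestricted.

The scalar outputs $h_1(x),\dots,h_m(x)$ are the *units*. The network is *discrete* if every branch polynomial $q_j$ is constant.

Call $g$ *$B$-regular* for a block if $\|g\|\le B$ and the following holds.

- For a switch, $p(g)$ is at distance at least $1/B$ from each breakpoint, and any two values $q_j(g)$ are equal or differ by at least $1/B$.
- For a selector, the $k$-th and $(k+1)$-th largest scores differ by at least $1/B$.

Training examples are independent copies of $u=(x,y)\in\mathbb R^n$, drawn from an arbitrary distribution. The representation $y$ need not be a function of $x$. The learner knows $K$, $r$, and upper bounds $m$ and $B\ge2$.

**Assumption 2.2 (precision).** All coefficients and breakpoints have absolute value at most $B$. Almost surely, $\|u\|\le B$ and the input of every block is $B$-regular.

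**Assumption 2.3 (decodability with error $\eta$).** There are unknown probes $v_1,\dots,v_m\in\mathbb R^n$ of norm at most $B$ such that, almost surely,
$$|\langle v_i,u\rangle-h_i(x)|\le\eta\qquad(i=1,\dots,m).$$
The target $f(x)$ consists of integer-valued units that appear exactly in known coordinates of $y$. Their probes are the corresponding coordinate vectors.

Running times will depend on $\log B$, so Assumption 2.2 only expresses finite precision. Suppose that all coefficients, inputs and units are multiples of $1/B_0$ and bounded by $B_0$. Move each breakpoint halfway between possible scores, and build tie-breaking by index into the selector scores. The conditions on the network then hold with $B=(B_0(d+m))^{O(1)}$. For example, a ReLU whose argument is exactly zero is allowed.

**Theorem 2.4 (exact probes).** *Suppose that Assumptions 2.2 and 2.3 hold with $\eta=0$. Suppose also that $y$ is integer-valued and that the probes are rational with a common denominator at most $B$. There is an algorithm with time and sample complexity*
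$$\mathrm{poly}\big(n,\ \log(mB),\ 1/\varepsilon,\ \log(1/\delta)\big)$$
*that, with probability at least $1-\delta$, outputs a polynomial-time predictor $\hat f$ with $\Pr[\hat f(x)\ne f(x)]\le\varepsilon$.*

**Theorem 2.5 (inexact probes).** *There is a constant $C$ with the following property. Suppose that the network is discrete and that Assumptions 2.2 and 2.3 hold with*
$$\eta\le\big(\varepsilon\delta/(nmB)\big)^{C}.$$
*The vector $y$ and the probes may be real. There is an algorithm with time and sample complexity $\mathrm{poly}(n,m,1/\varepsilon,\log(B/\delta))$ that, with probability at least $1-\delta$, outputs a randomized polynomial-time predictor $\hat f$ with $\Pr[\hat f(x)\neq f(x)]\le\varepsilon$.*

In both theorems $\hat f$ sees only $x$. In Theorem 2.5 the error probability includes the predictor's randomness, and Gaussian sampling is taken as a primitive.

## 3 The New Learning Algorithm

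The algorithm works in rounds and has three subroutines.

1. **Moment matching** predicts the representation from the features already available.
2. **Rounding** extracts one new exact feature from this prediction. It is used for Theorem 2.4.
3. **Re-noising** turns the prediction into a simulated noisy copy of the representation. It is used for Theorem 2.5.

### 3.1 Subroutine 1: Moment matching

Consider a threshold unit $h=\mathbf 1[p>0]$, where $p\neq0$ is an unknown linear function of the available features. Suppose that a randomized forecast of $y$, made from these features, reproduces their joint moments with $y$ up to degree four. Let $\tilde h$ be the value of the probe on the forecast.

Matching the mean of $h^2(1-h)^2$ forces $\tilde h\in\{0,1\}$. Then $p\tilde h\le ph$ pointwise, so matching the mean of $ph$ forces $\tilde h=h$. The forecast is therefore correct along the probe, however poor it is in other directions.

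The next lemma extends this argument to every block. Its proof is in Appendix A.

**Lemma 3.1.** *There is a constant $D$ with the following property. For each block and each $\tau\in(0,1]$ there is a polynomial $E(s,g)$ of degree at most $2D$, with coefficients at most $(nmB/\tau)^{O(1)}$ in absolute value, such that*
$$E(s,g)-E(o,g)-\|s-o\|^2+\tau$$
*is a sum of squares of polynomials in $s$ whenever $g$ is $2B$-regular and $o$ is the output of the block on $g$.*

The subroutine receives an accuracy $\gamma\in(0,1)$ and rational pairs $(a_t,w_t)$, $t=1,\dots,N$. Both vectors have dimension at most $n$, with $\|a_t\|\le R$ and $\|w_t\|\le B$, where $R\geq1$. Here $a$ holds the available features and $w$ is to be predicted.

Let $\phi(a)$ list the monomials in $a$ of degree at most $2D$. Let $\psi(w)$ list the nonconstant monomials in $w$ of degree at most $2D$. A vector $\nu$ indexed like $\psi$ defines a linear functional $\tilde{\mathbb E}_\nu$ on polynomials in $w$ of degree at most $2D$, by $\tilde{\mathbb E}_\nu1=1$ and $\tilde{\mathbb E}_\nu\psi=\nu$. Put
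$$\mathcal P=\{\nu:\ \|\nu\|\le\rho,\quad \tilde{\mathbb E}_\nu[q^2]\ge0\text{ whenever }\deg q\le D\}.$$
The integer $\rho=(nB)^{O(1)}$ is chosen to exceed, by at least one, both $\sup_{\|w\|\le B}\|\psi(w)\|$ and the norm of the standard Gaussian moment vector. Let $\Pi$ be Euclidean projection onto $\mathcal P$.

**Lemma 3.2.** *In time polynomial in the input length and $\log(BR/\gamma)$, one can compute a matrix $\Theta$, with entries of $O(\log(nBR/\gamma))$ bits, such that*
$$\Big\|\frac1N\sum_t\big(\Pi(\Theta\phi(a_t))-\psi(w_t)\big)\phi(a_t)^\top\Big\|_F\le\gamma.\tag{1}$$

The predictor $\mu(a)$ is the degree-one part of $\Pi(\Theta\phi(a))$. It is computed to accuracy $\gamma$ by a fixed deterministic procedure, with $O(\log(nB/\gamma))$ binary digits per coordinate. The residuals $e_t=\mu(a_t)-w_t$ satisfy $\|e_t\|\le3\rho$.

**Theorem 3.3.** *There is a constant $C_0$ with the following property. Fix a block and linear maps $g(a)$, $H(a,w)$ of operator norm at most $R$. Suppose that each $g(a_t)$ is $2B$-regular, and let $o_t$ be the output of the block on it. If $\|H(a_t,w_t)-o_t\|\le\eta'$ for all $t$, and $\gamma+\eta'\le1$, then*
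$$\frac1N\sum_t\|H(0,e_t)\|^2\le(nmBR)^{C_0}(\gamma+\eta')^{1/C_0}.$$

Thus, once the inputs of a block can be read from $a$, the residuals are small along its probes. Both results are proved in Appendix B.

Iterating Theorem 3.3 directly would take a root of the error at every layer, and would need exponentially many bits. The next two subroutines prevent this.

### 3.2 Subroutine 2: Rounding

We maintain an integer matrix $Z$ with independent rows, initially the coordinate vectors of $x$. Set
$$S=10\cdot2^n\rho nN,\qquad\omega=S^{-n-1}.$$
While some target coordinate vector lies outside the row space of $Z$, repeat the following on the same $N$ examples.

1. Choose a set $J$ of coordinates whose coordinate vectors complete the rows of $Z$ to a basis of $\mathbb R^n$.
2. Run Subroutine 1 on $a_t=Zu_t$ and $w_t=(u_t)_J$.
3. Run the LLL algorithm on $\mathbb Z^J$ with the positive definite form
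$$Q(z)=\sum_t\langle z,e_t\rangle^2+\omega^2\|z\|^2.$$
Append the first reduced vector $z$, padded with zeros, to $Z$.

On a new input, the predictor starts from $a=x$. For each round it appends to $a$ the integer nearest to $\langle z,\mu(a)\rangle$. It then reads off the target linearly.

Appendix C shows that every appended feature is exact on the whole sample. The rows found need not be probes. Progress is measured only by the rank of $Z$.

### 3.3 Subroutine 3: Re-noising

With inexact probes there may be no integer feature to round to. Instead we add enough Gaussian noise to hide the prediction error. This noise is large in unpredictable directions and small along the probes already reached.

Set $\alpha=\varepsilon/(3m)$. For $\ell=1,\dots,m$, do the following.

1. Draw $N$ fresh examples and put $w_t=y_t$. If $\ell=1$, put $a_t=(x_t,0)$. Otherwise put $a_t=(x_t,y_t+\xi_t)$, with independent $\xi_t\sim\mathcal N(0,\Sigma_{\ell-1})$.
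2. Run Subroutine 1 to obtain $\mu_\ell$ and the residuals $e_t$.
3. Set $V_\ell=\sum_te_te_t^\top+\gamma I$ and $\Sigma_\ell=V_\ell/\alpha^2$.

On a new input, the predictor sets $\hat y_0=0$ and draws
$$\hat y_\ell\sim\mathcal N\big(\mu_\ell(x,\hat y_{\ell-1}),\Sigma_\ell\big),\qquad\ell=1,\dots,m.$$
It rounds the target coordinates of $\hat y_m$ to the nearest integers.

A discrete block ignores small changes in its input, so the noise along the probes does not grow. The discrepancy between training and testing only adds up in total variation. Appendix D gives the proof.

## 4 Examples and Limits

**Multi-output networks.** One switch computes any piecewise polynomial activation with boundedly many pieces of bounded degree. Examples are ReLU, hard tanh, hard swish, sign and fixed-level quantizers. The activation may be unknown and may differ between units. Suppose that
$$y=Uh(x)+Vx+W\zeta,$$
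where $\zeta$ is arbitrary, $U$ has full column rank, and the ranges of $U$ and $W$ meet only at zero. Then all units are linearly decodable. With the label appended to $y$, Theorem 2.4 applies to finite-precision data.

**Threshold circuits and decision trees.** Threshold circuits are discrete networks. So is a decision tree with halfspace tests, because the indicator of reaching a node is a threshold function of $x$ and the indicator of its parent. If the path indicators are linearly decodable, Theorem 2.5 gives a predictor in time polynomial in the size of the tree, whatever its depth.

**Hard-attention transformers.** At a fixed sequence length, a hard-attention pattern is a selector with quadratic scores and $k=1$. The output of the head is a quadratic polynomial in the pattern and the values. A top-$k$ expert router is also a selector. Theorem 2.4 therefore covers such transformers with ReLU layers and no normalization, provided that the selection patterns, head and expert outputs, and neurons are decodable. The pairwise comparisons inside a selector need not be decodable.

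For the limits we use the following result of Daniely and Vardi (2021, Section 3.2). Assume that, for every constant $c>1$, some predicate of constant arity makes Goldreich's generator from $d$ to $d^c$ bits pseudorandom with advantage at most $1/3$. Then, for every $q(d)=\omega(1)$, intersections of $q(d)$ halfspaces over $\{0,1\}^d$ cannot be learned in polynomial time.

**Proposition 4.1.** *Under this assumption, Theorem 2.4 becomes false under either of these changes:*

1. *$q(d)=\omega(1)$ units are exempt from Assumption 2.3;*
2. *Boolean units are only required to satisfy $h_i=\mathbf 1[\langle v_i,u\rangle>0]$.*

*Proof.* We may take $q\le d$. An intersection of $q$ halfspaces is a discrete network with $q+1$ threshold units. Halfspaces on the cube have integer weights of polynomially many bits, so we may take $\log B=\mathrm{poly}(d)$. Let $y$ be the label alone. The last unit is exactly decodable, and each of the other $q$ units is a linear classifier of $x$. ∎

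By the same reduction, exempting just two units would give an algorithm for intersections of two halfspaces.

## 5 Discussion

Linear decodability of the hidden units suffices for efficient learning under every input distribution, whatever else the representation contains.

Several questions remain. Our exponents grow with $K$ and $r$, and the results do not cover transcendental operations such as softmax. Theorem 2.4 relies on exact arithmetic, and we obtain tolerance to probe errors only for discrete networks. That tolerance is inverse polynomial. Larger errors, such as those caused by heavy superposition, need further ideas.

## References

- A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019. arXiv:1811.01885.
- A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake. Provable guarantees for generative behavior cloning. NeurIPS 2023.
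- M. Blondel. Structured prediction with projection oracles. NeurIPS 2019.
- E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
- H. Chen, L. Liu, Y. G. Wang. Linear causal representation learning by topological ordering, pruning, and disentanglement. arXiv:2509.22553, 2025.
- A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426, 2023.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021. arXiv:2101.08303.
- I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.
- R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR 2019. arXiv:1810.06793.
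- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- D. Henrion, M. Korda, J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. Preprint, 2023.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT 2025.
- J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim., 2001.
- A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.
- K. Park, Y. J. Choe, V. Veitch. The linear representation hypothesis and the geometry of large language models. ICML 2024.
- R. Rivest, R. Sloan. A formal model of hierarchical concept learning. Inf. Comput., 1994.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

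## A Proof of Lemma 3.1

We begin with a univariate estimate.

**Lemma A.1.** *Let $c_1,\dots,c_\kappa$ be real numbers, not necessarily distinct. Let $G$ be a polynomial of degree at most $2\kappa$ with $G(c_j)\ge0$ for all $j$. Suppose that its Taylor coefficients at each $c_j$ have absolute value at most $T\ge1$. If $0<\tau\le1$ and $\Lambda\ge(2\kappa T)^{2\kappa+1}\tau^{-2\kappa}$, then*
$$G(s)+\Lambda\prod_j(s-c_j)^2+\tau$$
*is a sum of squares.*

*Proof.* A nonnegative univariate polynomial is a sum of squares, so it suffices to prove nonnegativity. Let $\theta=\min_j|s-c_j|$ and $\theta_0=\tau/(2\kappa T)\le1$. Expanding at the nearest $c_j$ gives
$$G(s)\ge-T\sum_{i=1}^{2\kappa}\theta^i,\qquad\prod_j(s-c_j)^2\ge\theta^{2\kappa}.$$
If $\theta\le\theta_0$, then $G(s)\ge-\tau$. Otherwise $\theta^i\le\theta^{2\kappa}\theta_0^{-2\kappa}$ for every $i\le2\kappa$, so $G(s)\ge-\Lambda\theta^{2\kappa}$. ∎

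In the rest of this appendix, $\Gamma=nmB$.

**Switches.** Let $K$ denote the number of branches of the switch. We first construct a polynomial $L(s,g)$ that prefers the correct branch value to the other branch values. Some of these values may coincide, so we provide one term for each pattern of coincidences.

For nonempty $I\subseteq\{1,\dots,K\}$, put
$$\lambda_I=\pm\prod(p-\beta_j),$$
where the product runs over those $j<K$ for which exactly one of $j,j+1$ lies in $I$. Choose the sign so that $\lambda_I$ is negative on the intervals indexed by $I$ and positive on the others. Write $q_I=q_{\min I}$.

For a partition $\pi$ of $\{1,\dots,K\}$, let $W_\pi$ be the product of $(q_i-q_j)^2$ over pairs $i<j$ in different parts. Define
$$L_\pi(s)=\sum_{I\in\pi}\lambda_I\prod_{I'\in\pi\setminus\{I\}}(s-q_{I'})^2\prod_{\{I',I''\}\subseteq\pi\setminus\{I\}}(q_{I'}-q_{I''})^2,$$
where the last product is over pairs of distinct parts. Put
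$$L=\sum_\pi A^{|\pi|}W_\pi L_\pi,$$
with $A\ge1$ to be chosen. The degree of $L$ is bounded in terms of $K$ and $r$. Its degree in $s$ is at most $2K-2$.

Fix a $2B$-regular $g$. Let $\pi^*$ group the indices with equal values $q_j(g)$, and let $I^*\in\pi^*$ contain the active branch. Then $o=q_{I^*}$. If $W_\pi(g)\ne0$, each part of $\pi^*$ lies within a part of $\pi$. Hence either $\pi=\pi^*$ or $|\pi|<|\pi^*|$.

For $I\in\pi^*$ we have $L_{\pi^*}(q_I)=\lambda_I\Delta$, where $\Delta$ is the product of $(q_{I'}-q_{I''})^2$ over all pairs of distinct parts of $\pi^*$. Regularity gives
$$W_{\pi^*}\Delta\ge\Gamma^{-O(1)},\qquad\lambda_{I^*}\le-\Gamma^{-O(1)},\qquad\lambda_I>0\quad(I\ne I^*).$$
All values $|W_\pi L_\pi(q_j)|$ are at most $\Gamma^{O(1)}$. So, for $I\in\pi^*\setminus\{I^*\}$,
$$L(q_I)-L(o)\ge A^{|\pi^*|-1}\big(A\,\Gamma^{-O(1)}-\Gamma^{O(1)}\big)\ge(q_I-o)^2,$$
once $A$ is a sufficiently large constant power of $\Gamma$. This choice does not depend on $g$.

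Therefore $G(s)=L(s)-L(o)-(s-o)^2$ is nonnegative at $q_1,\dots,q_K$. It has degree at most $2K$, and its Taylor coefficients at these points are at most $\Gamma^{O(1)}$. By Lemma A.1,
$$E=L+\Lambda\prod_j(s-q_j)^2$$
has the required property for some $\Lambda=(\Gamma/\tau)^{O(1)}$ that does not depend on $g$.

**Selectors.** Put
$$E(s,g)=\sum_{j=1}^M\big[\Lambda s_j^2(1-s_j)^2-4B\,p_j(g)s_j\big]+\Lambda\Big(\sum_js_j-k\Big)^2.$$
Fix a $2B$-regular $g$, and let $\theta$ be the midpoint of the $k$-th and $(k+1)$-th largest scores. With $\sigma=\sum_j(s_j-o_j)=\sum_js_j-k$,
$$E(s,g)-E(o,g)-\|s-o\|^2=\sum_j\big[\Lambda s_j^2(1-s_j)^2+G_j(s_j)\big]+\big[\Lambda\sigma^2-4B\theta\sigma\big],$$
where
$$G_j(s)=-4B(p_j-\theta)(s-o_j)-(s-o_j)^2.$$
We have $G_j(o_j)=0$ and $G_j(1-o_j)=4B|p_j-\theta|-1\ge0$.

Apply Lemma A.1 to each of the $M+1$ brackets, with tolerance $\tau/(M+1)$. Use the points $0,1$ for the first $M$ brackets and the point $0$ for the last. Since $M\le m$, a common $\Lambda=(\Gamma/\tau)^{O(1)}$ suffices. ∎

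## B Proofs for Subroutine 1

**Proof of Lemma 3.2.** Write $\phi_t=\phi(a_t)$ and $\psi_t=\psi(w_t)$. The function
$$\Omega(\theta)=\max_{\nu\in\mathcal P}\big(\langle\theta,\nu\rangle-\tfrac12\|\nu\|^2\big)$$
is convex, and its gradient is the $1$-Lipschitz map $\Pi$. Put
$$\Phi(\Theta)=\frac1N\sum_t\big[\Omega(\Theta\phi_t)-\langle\psi_t,\Theta\phi_t\rangle\big]+\frac\lambda2\|\Theta\|_F^2,\qquad\lambda=\frac{\gamma^2}{32\rho^2}.$$
Its gradient is $G(\Theta)+\lambda\Theta$, where $G(\Theta)$ is the matrix in (1). Both $G$ and $\nabla\Phi$ are $\beta$-Lipschitz for some known $\beta=(2nR)^{O(1)}\ge1$.

Since $\psi_t\in\mathcal P$, we have $\Phi(\Theta)\ge-\rho^2/2+\lambda\|\Theta\|_F^2/2$. Also $\Phi(0)\le0$. Suppose that $\Theta$ minimizes $\Phi$ to within $\kappa=\gamma^2/(32\beta)$. Then $\|\Theta\|_F\le\rho\sqrt{2/\lambda}$, and smoothness gives $\|\nabla\Phi(\Theta)\|_F^2\le2\beta\kappa$. Thus
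$$\|G(\Theta)\|_F\le\sqrt{2\beta\kappa}+\rho\sqrt{2\lambda}=\gamma/2.$$
Rounding $\Theta$ to within $\gamma/(2\beta)$ in Frobenius norm gives (1) and the bound on its bit length.

For the running time we use the ellipsoid method (Grötschel et al., 1988, Theorem 4.3.13). It approximately minimizes a convex function with an approximate evaluation oracle over a convex body with a weak membership oracle and known inner and outer balls. Its time is polynomial in the dimension, the bit length of the balls, and the number of bits of accuracy.

Membership in $\mathcal P$ is a norm test and a positive semidefiniteness test, in dimension $n^{O(1)}$. The Gaussian moment matrix is a positive definite integer matrix with bounded entries. So $\mathcal P$ contains a ball of radius $2^{-\mathrm{poly}(n)}$ around the Gaussian moment vector. We can therefore evaluate $\Omega$, and also $\Pi$ by strong concavity. A second application of the ellipsoid method minimizes $\Phi$ over the ball of radius $\rho\sqrt{2/\lambda}$, which contains its minimizer. ∎

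**Proof of Theorem 3.3.** Put $\Gamma=nmBR$. Take $E$ from Lemma 3.1 and set
$$F(a,w)=E(H(a,w),g(a)).$$
This polynomial has degree at most $2D$, and its coefficient vector has norm at most $(\Gamma/\tau)^{O(1)}$.

Let $\tilde{\mathbb E}_t$ be the functional of $\Pi(\Theta\phi_t)$, and let $\bar w_t=\tilde{\mathbb E}_tw$. For fixed $t$, the map $w\mapsto H(a_t,w)$ is affine. Substituting it into Lemma 3.1 gives a sum of squares of polynomials in $w$ of degree at most $D$. Hence
$$\tilde{\mathbb E}_tF(a_t,w)-E(o_t,g(a_t))+\tau\ \ge\ \tilde{\mathbb E}_t\|H(a_t,w)-o_t\|^2\ \ge\ \|H(a_t,\bar w_t)-o_t\|^2.\tag{2}$$
The second inequality holds because $\tilde{\mathbb E}_t(q-\tilde{\mathbb E}_tq)^2\ge0$ for affine $q$.

By the hypothesis on $H$,
$$|F(a_t,w_t)-E(o_t,g(a_t))|\le(\Gamma/\tau)^{O(1)}\eta'.$$
In $\tilde{\mathbb E}_tF(a_t,w)-F(a_t,w_t)$, the terms that do not involve $w$ cancel. The average of the remaining terms is the inner product of their coefficients with the matrix in (1). It is therefore at most $(\Gamma/\tau)^{O(1)}\gamma$.

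Averaging (2) gives, for a constant $c\ge1$,
$$\frac1N\sum_t\|H(a_t,\bar w_t)-o_t\|^2\le\tau+(\Gamma/\tau)^c(\gamma+\eta').$$
Choose $\tau=(\gamma+\eta')^{1/(c+1)}$. The theorem now follows from
$$\|H(0,e_t)\|\le\|H(a_t,\bar w_t)-o_t\|+R\gamma+\eta'.\qquad∎$$

## C Proof of Theorem 2.4

We prove by induction that every round returns a vector with $Q(z)<1/4$. This inequality implies
$$\|z\|\le S^{n+1},\qquad|\langle z,e_t\rangle|<\tfrac12\quad\text{for all }t.\tag{3}$$
In particular, the bound on the rows of $Z$ is the same in every round.

**Step 1: a real direction with small residuals.** At the start of a round, some probe lies outside the row space of $Z$. Take the first block with such a probe, and call that probe $v$. The inputs of the block are then a linear function $g(a)$ of $a=Zu$. Its probes define a linear function $H(a,w)$ that equals its output on every example.

The change of variables $u\mapsto(a,w)$ is an invertible integer matrix with entries at most $S^{n+1}$. In the new variables, write
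$$\langle v,u\rangle=\langle c'',a\rangle+\langle c',w\rangle.$$
Here $c'\ne0$ by the choice of $v$.

By Cramer's rule there is a known $R=2^{\mathrm{poly}(n,\log(mBN))}$, the same for all rounds, that bounds $\|a_t\|$ and the norms of $g$ and $H$. Since the denominator of $v$ is at most $B$, we may also require $\|c'\|_\infty\ge1/R$.

Put $c=c'/\|c'\|_\infty$. Theorem 3.3 with $\eta'=0$ gives
$$\sum_t\langle c,e_t\rangle^2\le NR^2(nmBR)^{C_0}\gamma^{1/C_0}\le\omega^2,$$
for a suitable $\gamma=2^{-\mathrm{poly}(n,\log(mBN))}$. We use this $\gamma$ in every round. It follows that $Q(c)\le(n+1)\omega^2$.

**Step 2: an integer direction.** Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le S^n$ and $z_0\in\mathbb Z^J$ with $\|z_0-qc\|_\infty\le1/S$. Since $\|c\|_\infty=1$, the vector $z_0$ is nonzero. As $\sqrt Q$ is a norm and $\|e_t\|\le3\rho$,
$$\sqrt{Q(z_0)}\le S^n\omega\sqrt{n+1}+\frac{\sqrt{n(9\rho^2N+1)}}S\le\frac{5\rho\sqrt{nN}}S.$$
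In polynomial time, the LLL algorithm returns a nonzero lattice vector whose length is at most $2^{(|J|-1)/2}$ times the minimum (Lenstra et al., 1982). By the choice of $S$, this vector has $\sqrt{Q(z)}<1/2$. This completes the induction.

**Step 3: consistency and generalization.** Each new row is nonzero and supported on $J$, so it increases the rank of $Z$. There are thus at most $n$ rounds.

Since $\langle z,w_t\rangle$ is an integer, (3) shows that it is the integer nearest to $\langle z,\mu(a_t)\rangle$. By induction over the rounds, the predictor reconstructs $Zu_t$ from $x_t$. So it is correct on every training example. On any input $\|\mu(a)\|\le\rho+1$, so the appended features have polynomial length and evaluation takes polynomial time.

The predictor is specified by at most $n$ triples $(J,\Theta,z)$, which take $b=\mathrm{poly}(n,\log(mBN))$ bits. The probability that some predictor of this length is consistent with the sample and has error above $\varepsilon$ is at most $2^be^{-\varepsilon N}$. This is at most $\delta$ for some $N=\mathrm{poly}(n,\log(mB),1/\varepsilon,\log(1/\delta))$. ∎

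## D Proof of Theorem 2.5

Put $\Gamma=nmBN/(\varepsilon\delta)$ and $\sigma=\Gamma^{-C_1}$. Let $\gamma$ be the largest power of two not exceeding $\Gamma^{-C_2}$. We choose $C_1$ first and then $C_2$, both independently of $N$. We choose $N$ last. Assume for now that $\eta\le\gamma$.

Truncate $y$ towards zero to $O(\log\Gamma)$ binary digits, so that Assumption 2.3 holds with error $2\gamma$. The target coordinates do not change. Each argument of $\mu_\ell$ is truncated in the same way, in training and in testing, which changes a probe by at most $\gamma$.

Write $v_i^y$ for the part of $v_i$ that acts on $y$. We prove the following invariant:
$$(v_i^y)^\top\Sigma_\ell\,v_i^y\le\sigma^2\quad\text{for every unit }i\text{ in the first }\ell\text{ blocks}.\tag{4}$$
If $\ell$ exceeds the number of blocks, (4) refers to all units. For $\ell=0$ it is empty.

**Step 1: the noise along the probes stays small.** Condition on the earlier rounds and assume (4) for $\ell-1$. In round one there is no added noise, and the first block reads only $x$. In later rounds,
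$$\operatorname{tr}\Sigma_{\ell-1}\le(9\rho^2N+n)/\alpha^2=\Gamma^{O(1)}.$$
By Markov's inequality and a union bound, the following hold for all $t$ with probability at least $1-\delta/(2m)$:

- $\|a_t\|\le R$, where $R=\Gamma^{O(1)}$ does not depend on $\ell$, $C_1$ or $C_2$;
- $|\langle v_i^y,\xi_t\rangle|\le\Gamma^2\sigma$ for every unit $i$ in the first $\ell-1$ blocks.

The learner aborts if the first condition fails.

Fix one of the first $\ell$ blocks. Let $g(a)$ consist of $x$ and the values $\langle v_i,a\rangle$ for the units of earlier blocks. Each coordinate of $g(a_t)$ differs from the true input by at most $\Gamma^2\sigma+3\gamma$. The scores are $\Gamma^{O(1)}$-Lipschitz on the ball of radius $2B$. So, for $C_1$ large and $C_2\ge C_1$, we have $\|g(a_t)\|\le2B$ and every score moves by at most $1/(4B)$.

The active branch or selected set is therefore unchanged. Because the branches are constants, $g(a_t)$ is $2B$-regular and the output of the block on it is exactly the true output.

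Let $H(a,w)$ list the values $\langle v_i,(x,w)\rangle$ for the units of this block. We may take $R$ large enough to bound the norms of $g$ and $H$ as well. Theorem 3.3 applies with $\eta'=2\sqrt m\,\gamma$. For every unit of the block it gives
$$(v_i^y)^\top\Sigma_\ell\,v_i^y\le\alpha^{-2}\Big[N(nmBR)^{C_0}(3\sqrt m\,\gamma)^{1/C_0}+\gamma B^2\Big].$$
The right side does not involve $\sigma$ or $\ell$, and it is at most $\sigma^2$ when $C_2$ is large enough. This proves (4) for $\ell$.

**Step 2: the residual bound generalizes.** Since $e_te_t^\top\preceq V_\ell$, every training pair satisfies
$$(\mu_\ell(a)-y)^\top V_\ell^{-1}(\mu_\ell(a)-y)\le1.\tag{5}$$
Given the earlier rounds, the training pairs are independent and identically distributed. The matrices $\Theta$ and $V_\ell$ together take $b=n^{O(1)}\log\Gamma$ bits. Choose
$$N=\mathrm{poly}(n,m,1/\varepsilon,\log(B/\delta))$$
so that $2^be^{-\alpha N}\le\delta/(2m)$. By a union bound over descriptions, except with probability $\delta/(2m)$, a fresh pair violates (5) with probability at most $\alpha$.

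For this $N$ we have $\Gamma\le(nmB/(\varepsilon\delta))^{O(1)}$. So the hypothesis of the theorem implies $\eta\le\gamma$ when $C$ is large enough. Steps 1 and 2 succeed in all rounds with probability at least $1-\delta$. Fix such an outcome of training.

**Step 3: testing simulates training.** Let $P_\ell$ be the law of $(x,y,y+\xi)$, where $\xi\sim\mathcal N(0,\Sigma_\ell)$ is independent of $(x,y)$. Let $P_0$ be the law of $(x,y,0)$. Let $\hat P_\ell$ be the law of $(x,y,\hat y_\ell)$, so that $\hat P_0=P_0$.

Let $T_\ell$ be the Markov kernel that replaces the third component $y'$ by a draw from $\mathcal N(\mu_\ell(x,y'),\Sigma_\ell)$. Then $\hat P_\ell=T_\ell\hat P_{\ell-1}$. Whenever (5) holds, Pinsker's inequality gives
$$d_{\rm TV}\big(\mathcal N(\mu_\ell(a),\Sigma_\ell),\,\mathcal N(y,\Sigma_\ell)\big)\le\tfrac12\big\|\Sigma_\ell^{-1/2}(\mu_\ell(a)-y)\big\|\le\alpha/2.$$
By Step 2, $d_{\rm TV}(T_\ell P_{\ell-1},P_\ell)\le3\alpha/2$. Markov kernels do not increase total variation, so
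$$d_{\rm TV}(\hat P_m,P_m)\le3m\alpha/2=\varepsilon/2.$$

Under $P_m$, each target coordinate of the third component equals its true integer value plus Gaussian noise. By (4), that noise has variance at most $\sigma^2$. Rounding therefore fails with probability at most $4m\sigma^2$, which is at most $\varepsilon/2$ for $C_1\ge2$. The error of $\hat f$ is at most $\varepsilon$. ∎
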